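# Limits of price feedback for regret minimization in flexible demand scheduling with nonshrinking uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dong, Angeli, De Paola and Strbac schedule a flexible device by minimizing its worst-case regret when each price lies in a known band. Their schedule is fixed in advance. This article bounds how far its regret can be reduced by any policy that observes each price before consuming. For one price-taking device whose task lasts a whole number of slots at rated power, we prove three bounds, each independent of the horizon and of the energy requirement. If every band contains the previous one, feedback gains at most a factor $e$. If the band widths are nondecreasing, with arbitrary nominal prices, it gains at most a factor 10. If the widths are equal and the prices share an unknown shift whose range is at least that width, it gains at most a factor 2. Explicit policies show that $e$ and 2 are best possible. When the bands may shrink, the gain is unbounded.

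**KEYWORDS**

electric vehicles, feedback, flexible demand, minimax regret, prophet inequalities

## 1 INTRODUCTION

An electric vehicle (EV) is usually plugged in for longer than it needs to charge, so it can move its consumption toward cheap hours. Which hours will be cheap is uncertain. The vehicle can commit to a robust schedule, or it can revise its decisions as information arrives, as in receding-horizon and online schemes [1,2]. The second option requires real-time price signals, and it is useful to know the most that these can deliver.

Dong et al. [3] follow the first route. Given a band for each price, they seek the schedule whose cost exceeds the perfect-information cost by the least amount in the worst case. Their problem is the continuous version of minimax regret selection [4], and an instance of the randomized model of Mastin, Jaillet and Chin [5]. Among on/off schedules, optimizing at the midpoints of the bands is known to be within a factor 2 of the optimum [6]. All these works compare decisions taken before any price is observed.

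Sequentially observed prices are the subject of one-way trading [7], which has been extended to rate limits with a known horizon under the competitive ratio criterion [8]. For regret, the closest results concern a single unit and the same band $[0,1]$ in all $T$ slots. Hill and Kertz [9] proved that a prophet outperforms the best stopping rule by at most $(1-1/T)^T$, and that a martingale attains this value. Wang et al. [10] obtained the same quantity as the minimax regret of one-way trading. The best fixed schedule has regret $1-1/T$ in this case, so the gain from feedback tends to $e$. To our knowledge, no horizon-independent bound on this gain was available for tasks lasting several slots and bands that vary in time.

This article shows that the classical example is extremal among all nested bands and all task lengths. The proof converts a saddle point of the problem of Dong et al. into a random price signal against which no feedback policy performs well. A second argument, which pairs slots across a single time instant, handles arbitrary nominal prices. It gives the factor 10 for nondecreasing widths. For equal widths and a sufficiently uncertain common price shift, it gives the sharp factor 2.

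Section 2 introduces the model. Section 3 states and proves the bounds, with three technical lemmas proved in the appendices. Section 4 constructs the extremal examples, and Section 5 gives concluding remarks.

## 2 PRELIMINARIES AND SETUP

### 2.1 Regret modeling with feedback

We identify the availability window with $\{1,\dots,T\}$ and normalize the rated power and the slot length to one. Throughout, $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. The following assumption of Reference 3 is always in force.

**Assumption 1.** The required energy is an integer $K$. To exclude trivial cases, $1\le K<T$.

The feasible schedules form the set
$$\mathcal U=\Big\{u\in[0,1]^T:\ \sum_t u_t=K\Big\}.$$
The price $p_t$ lies in a band $I_t=[l_t,h_t]$, with width $w_t=h_t-l_t$ and nominal price $\bar p_t=(l_t+h_t)/2$. Let $\mathcal D=\prod_t I_t$, and let $U^*(p)=\min_{v\in\mathcal U}p\cdot v$ be the utopia cost, that is, the sum of the $K$ lowest prices. The problem of Reference 3 is
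$$R^*=\min_{u\in\mathcal U}R(u),\qquad R(u)=\max_{p\in\mathcal D}\,[\,p\cdot u-U^*(p)\,].\tag{1}$$

A *feedback policy* is a map $p\mapsto u(p)\in\mathcal U$ such that $u_t(p)$ depends only on $p_1,\dots,p_t$. The least regret achievable with feedback is
$$V=\inf_{u(\cdot)}\ \sup_{p\in\mathcal D}\,[\,p\cdot u(p)-U^*(p)\,].\tag{2}$$
Clearly $V\le R^*$. A lower bound on $V$ also applies to policies with delayed observations. It applies to the expected regret of randomized policies as well, because their mean is a feedback policy.

**Remark 1.** Two transformations preserve regret and causality. *Translation* adds a known constant to all prices. *Reflection* replaces $(p,u,K)$ by $(-p,\mathbf 1-u,T-K)$. Moreover, enlarging every band by $\epsilon$ on both sides changes $R^*$ and $V$ by at most $2K\epsilon$, as one sees by projecting prices onto the original bands.

### 2.2 Feedback under correlated uncertainty

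Reference 3 also allows an unknown shift common to all slots. After a translation, a shift of range $\sigma$ gives the uncertainty set
$$\mathcal D_\sigma=\{p+\xi\mathbf 1:\ p\in\mathcal D,\ |\xi|\le\sigma/2\}.$$
As observed there, the shift does not change $R(u)$, because all schedules consume the same energy. It does affect feedback, since a low observed price may now be due to the shift. We write $V_\sigma$ for the value of (2) with $\mathcal D_\sigma$ in place of $\mathcal D$. Then $V\le V_\sigma\le R^*$.

## 3 LIMITS OF FEEDBACK STRATEGIES

Let $u^{\rm nom}$ be a *nominal schedule*, which charges at full power in $K$ slots with the lowest nominal prices. The main results are the following.

**Theorem 1.** *If $I_1\subseteq I_2\subseteq\dots\subseteq I_T$, then $R^*\le e\,V$. For every fixed $K$, no smaller constant is valid for all $T$.*

**Theorem 2.** *If $w_1\le w_2\le\dots\le w_T$, then $R^*\le R(u^{\rm nom})\le 10\,V$.*

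**Theorem 3.** *If all bands have the same width $w>0$ and $\sigma\ge w$, then $R^*\le R(u^{\rm nom})\le 2\,V_\sigma$. For every such $w$ and $\sigma$, the supremum of $R^*/V_\sigma$ over all $K$, $T$ and nominal prices equals 2.*

Theorem 2 covers all five types of price scenario described in Reference 3. Theorem 1 covers the three in which the uncertainty grows while the nominal, lower or upper price stays constant. The inequalities are proved in this section, and their sharpness in Section 4.

### 3.1 Martingale price signals

A device cannot profit from observing prices that form a martingale. This principle underlies the extremal example of Hill and Kertz [9]. We need a version in which prices may deviate from the martingale.

**Lemma 1.** *Let $p$ be a random signal in $\mathcal D$ and $M$ a martingale with mean $c$, both adapted to the same filtration on a finite probability space. Then*
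$$V\ge Kc-\mathbb E\sum_t(M_t-p_t)^+-\mathbb E\,U^*(p).\tag{3}$$
*Equivalently, for any fixed set $S$ of $K$ slots,*
$$V\ge \mathbb E\Big[\sum_{t\in S}p_t-U^*(p)\Big]-\mathbb E\Big[\sum_{t\in S}(p_t-M_t)^++\sum_{t\notin S}(M_t-p_t)^+\Big].\tag{4}$$
*The same holds for $V_\sigma$ if $p$ takes values in $\mathcal D_\sigma$.*

*Proof.* Under any feedback policy $u_t$ is adapted, so
$$\mathbb E\sum_tM_tu_t=\mathbb E\Big[M_T\sum_tu_t\Big]=Kc.$$
Together with $p_tu_t\ge M_tu_t-(M_t-p_t)^+$, this gives (3). For (4), use $Kc=\mathbb E\sum_{t\in S}M_t$ and $M_t-(M_t-p_t)^+=p_t-(p_t-M_t)^+$. ∎

We call the last expectation in (4) the *penalty*.

To *split* a value $x\in[x_0,x_1]$ on this interval means to move it to $x_0$ with probability $(x_1-x)/(x_1-x_0)$, and to $x_1$ otherwise. On a one-point interval, $x$ stays fixed. Successive splits on increasing nested intervals produce a martingale.

### 3.2 Nested bands

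Assume that $l_t$ is nonincreasing and $h_t$ is nondecreasing. By Remark 1, we may also assume $w_t>0$ for all $t$.

#### 3.2.1 Structure of the optimal fixed schedule

For $u,v\in\mathcal U$, define
$$G(u,v)=\sum_t\big[h_tu_t(1-v_t)-l_tv_t(1-u_t)\big].$$
At a vertex $v$ of $\mathcal U$, this equals $\max_{p\in\mathcal D}p\cdot(u-v)$. Hence $R(u)=\max_{v\in\mathcal U}G(u,v)$. Since $G$ is affine in each argument, it has a saddle point $(u,v)$, with value $R^*$. Set
$$Q_t=l_t+w_tu_t,\qquad \pi_t=h_t-w_tv_t.$$
Here $Q$ is the quantity by which Dong et al. rank the slots. The vector $v$ minimizes $Q\cdot v$ over $\mathcal U$, and $u$ minimizes $\pi\cdot u$. Thus there are thresholds $\lambda,\mu$ such that
$$\begin{aligned}Q_t<\lambda&\Rightarrow v_t=1,& Q_t>\lambda&\Rightarrow v_t=0,\\ \pi_t<\mu&\Rightarrow u_t=1,& \pi_t>\mu&\Rightarrow u_t=0.\end{aligned}\tag{5}$$
Reflection preserves nestedness and changes the signs of $Q,\pi,\lambda,\mu$. After reflecting if necessary and translating, we therefore have $\lambda=0\le\mu$.

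The set of *active* slots,
$$A=\{t:\ l_t\le0,\ h_t>\mu\},$$
is a final segment of the window. For $t\in A$, put
$$\alpha_t=-l_t\ge0,\qquad\beta_t=h_t-\mu>0,\qquad\varphi_t=\alpha_t\beta_t/w_t.$$
Then $w_t=\mu+\alpha_t+\beta_t$, and $\alpha_t$ and $\beta_t$ are nondecreasing. Finally, let
$$m=|A|,\quad\kappa=\sum_{t\in A}v_t,\quad k=|\{i\le K:h_i>0\}|,\quad r=|\{i\le K:h_i>\mu\}|.$$

**Lemma 2.** *Every slot with $h_t<\mu$ or $h_t\le0$ is among the first $K$. For $t\in A$, we have $u_t=\alpha_t/w_t$ and $v_t\le\beta_t/w_t$, with equality if $\alpha_t>0$. Moreover,*
$$r\le\sum_{t\in A}u_t\le k\le\kappa\le k+|\{t:h_t=0\}|,\qquad m\ge r+\kappa,\tag{6}$$
$$R^*=\sum_{i=1}^K\min(h_i^+,\mu)+\sum_{t\in A}\varphi_t.\tag{7}$$

*Proof.* See Appendix A.

In particular, $\varphi_t=u_t\beta_t=v_t\alpha_t$. If $\kappa=0$, then $R^*=0$ and there is nothing to prove. We therefore assume $\kappa>0$.

Let $J\in\{\lfloor\kappa\rfloor,\lceil\kappa\rceil\}$ be random with mean $\kappa$. Call the last $J$ active slots *terminal slots*, and the other $m-J$ active slots *ramp slots*. Let $\omega_t$ be the probability that $t\in A$ is terminal, and let $b=\min\{\beta_t:\omega_t>0\}>0$. The next lemma charges the second sum in (7) to the terminal slots.

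**Lemma 3.** *There is $a\ge0$, with $a\le\min(\alpha_t,\beta_t)$ whenever $\omega_t>0$, such that*
$$\sum_{t\in A}\varphi_t\le\sum_{t\in A}\omega_t\chi_t,\qquad\text{where }\chi_t:=\frac{2\alpha_t\beta_t+a\mu}{w_t},\tag{8}$$
$$\sum_{t\in A}\omega_t\frac{\mu+\alpha_t}{w_t}\le\frac{(m-\kappa)\,b}{\mu+a+b}.\tag{9}$$

*Proof.* See Appendix B.

#### 3.2.2 Construction of the price signal

Set $c=(1-1/e)\mu$. Regard the task as $K$ units of energy, indexed by $i=1,\dots,K$. Unit $i$ is *expensive* if $h_i>c$, and *cheap* otherwise. The number $q$ of expensive units satisfies $r\le q\le k$. By (6), slots can be allocated to units as follows.

1. The last $k$ slots, which are always terminal, go to the $k$ units with $h_i>0$ by a uniformly random bijection, independent of $J$. The other $J-k$ terminal slots go to distinct units with $h_i=0$.
2. If $q>0$, divide $m-J$ as evenly as possible into integers $s_i\ge0$, one for each expensive unit. Do so in such a way that $s_i\ge1$ for the $r$ units with $h_i>\mu$.
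3. An expensive unit $i$ contributes the $s_i$ numbers $e^{-j/s_i}$, $j=1,\dots,s_i$. Sort all these numbers in nondecreasing order and attach them to the ramp slots in time order. Ramp slot $t$ receives a number $g_t\in[1/e,1)$ and belongs to the unit that contributed it. If $q=0$, set $g_t=1/e$ and leave the ramp slots unallocated.

Fix $J$ and this allocation. Let $M_t=c$ before the active slots. At a ramp slot, split the current value of $M$ on $[\mu(1-g_t),\mu]$. At a terminal slot, split it on $I_t$. These intervals are nested, contain $c$, and lie in the corresponding bands. Set
$$p_t=M_t\quad(t\in A),\qquad p_t=h_t\quad(t\notin A).$$

We now bound the utopia cost by choosing one slot for each unit in hindsight.

- A unit with a terminal slot $t$ uses it if $p_t=l_t$.
- Otherwise, it uses its cheapest ramp slot, if it has any.
- Otherwise, unit $i$ uses slot $i$. In this case $h_i\le\mu$, so slot $i$ is not active.

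The chosen slots are distinct. Let $\Gamma_i$ be $\min(c,h_i)$ minus the expected price paid by unit $i$. By Lemma 2, only the first $K$ slots can have $h_t<c$. Hence (3) gives
$$V\ge\sum_{i=1}^K\Gamma_i.\tag{10}$$
A unit without a terminal slot has $h_i\le0$ and $\Gamma_i=0$. The other units are covered by the next lemma.

**Lemma 4.** *Let unit $i$ have terminal slot $t$. If the unit is cheap, then $e\Gamma_i\ge h_i+\chi_t$. If it is expensive, then*
$$e\Gamma_i\ge\mu+\chi_t+\frac{\mu+\alpha_t}{w_t}\Big[(e-2)\beta_t-(\mu+a)f(s_i)\Big],\tag{11}$$
*where $f(0)=1$ and $f(s)=9/(16s)$ for $s\ge1$.*

*Proof.* See Appendix C.

These lemmas yield the inequality in Theorem 1.

*Proof of Theorem 1.* Suppose first that $q>0$. We show that the last term of (11) has nonnegative mean over $J$, the allocation, and a uniformly chosen expensive unit.

Let $s$ be the number of ramp slots of that unit, so that $\mathbb Es=(m-\kappa)/q$. Its terminal slot $t$ is uniform among the last $k$ slots and independent of $s$. These slots have $\omega_t=1$, so (9) and $k\ge q$ give
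$$\mathbb E\,\frac{\mu+\alpha_t}{w_t}\le\frac{b\;\mathbb Es}{\mu+a+b}.$$
Since $xy/(x+y)$ is nondecreasing in both variables,
$$\frac{(\mu+\alpha_t)\beta_t}{w_t}\ge\frac{(\mu+a)b}{\mu+a+b}.$$
The mean in question is therefore at least
$$\frac{(\mu+a)b}{\mu+a+b}\Big[e-2-\mathbb Es\cdot\mathbb Ef(s)\Big].$$

The variable $m-J$ takes at most two consecutive values. Hence $s\in\{n,n+1\}$ for some integer $n\ge0$. Let $x=\mathbb P(s=n+1)$. Then
$$\mathbb Es\cdot\mathbb Ef(s)=\begin{cases}x-\dfrac7{16}x^2\le\dfrac9{16}&\text{if }n=0,\\[2mm]\dfrac9{16}\Big(1+\dfrac{x(1-x)}{n(n+1)}\Big)\le\dfrac{81}{128}&\text{if }n\ge1.\end{cases}$$
Both bounds are smaller than $e-2$, so the mean is nonnegative.

Now let $q\ge0$ be arbitrary, and average (10) over $J$ and the allocation. Every terminal slot belongs to exactly one unit. Lemma 4, (8) and (7) then give
$$eV\ge\sum_{i=1}^K\min(h_i^+,\mu)+\sum_{t\in A}\omega_t\chi_t\ge R^*.\qquad∎$$

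### 3.3 Arbitrary nominal prices

Let $S$ be the support of $u^{\rm nom}$. Choose $\nu$ with $\bar p_i\le\nu\le\bar p_j$ for all $i\in S$ and $j\notin S$. We assume $R(u^{\rm nom})>0$, since otherwise both inequalities are trivial. The whole regret of $u^{\rm nom}$ can be attributed to exchanges across one time instant.

**Lemma 5.** *There are a time $\tau\ge1$, a level $\theta$ and disjoint pairs $(i,j)$, with $i\in S$ and $j\notin S$, such that:*

1. *each pair has exactly one member in $\{1,\dots,\tau\}$;*
2. *$R(u^{\rm nom})=\sum_{(i,j)}(h_i-l_j)$;*
3. *paired slots satisfy $l_j\le\theta\le h_i$, while unpaired slots $i\in S$ and $j\notin S$ satisfy $h_i\le\theta$ and $l_j\ge\theta$.*

*Proof.* A worst signal for $u^{\rm nom}$ equals $h$ on $S$ and $l$ elsewhere. Let $S'$ consist of $K$ cheapest slots under this signal, and let $\theta$ be its $K$th lowest price.

The sets $S\setminus S'$ and $S'\setminus S$ have a common size $n\ge1$. Let $\tau$ be the $n$th element of their union in time order. Suppose that $n_1$ elements of $S\setminus S'$ occur up to $\tau$. Then $n-n_1$ elements of $S'\setminus S$ occur up to $\tau$, and $n_1$ occur after it. The two sets can thus be matched perfectly across $\tau$. Statements 2 and 3 follow from the choice of $S'$ and $\theta$. ∎

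For any signal $p$, exchanging the members of the profitable pairs gives
$$\sum_{t\in S}p_t-U^*(p)\ge\sum_{(i,j)}(p_i-p_j)^+.\tag{12}$$

*Proof of Theorem 2.* Reflection preserves the conclusions of Lemma 5, with $S$ replaced by its complement and $(\theta,\nu)$ by $(-\theta,-\nu)$. We may thus assume $\nu=0\le\theta$. Then
$$l_i\le-\tfrac{w_i}2,\quad h_i\le\tfrac{w_i}2\quad(i\in S),\qquad l_j\ge-\tfrac{w_j}2,\quad h_j\ge\tfrac{w_j}2\quad(j\notin S).\tag{13}$$
Every pair satisfies $h_i\ge l_j^+$, and every $j\notin S$ with $l_j<0$ is paired.

A pair has type 1 if $i\le\tau<j$, and type 2 if $j\le\tau<i$. Let $P_1,P_2$ be the sums of $h_i-l_j^+$ over the pairs of each type. Let $N_1,N_2$ be the corresponding sums of $l_j^-$. These four numbers are nonnegative and add up to $R(u^{\rm nom})$.

We apply (4) and (12) to two martingales started at zero. In both cases, $p_t$ is the projection of $M_t$ onto $I_t$.

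*First martingale.* Let $M_t=0$ for $t\le\tau$, and split on $[-w_t/2,w_t/2]$ for $t>\tau$. By (13), the penalty vanishes.

- For a type 1 pair, $p_i=0$, and $p_j=l_j$ with probability at least $1/2$.
- For a type 2 pair, $p_j=l_j^+$, and $p_i=h_i$ with probability at least $1/2$.

Therefore
$$2V\ge N_1+P_2.\tag{14}$$

*Second martingale.* For $t\le\tau$, split on $[-w_t/4,w_t/2]$, so that the upper endpoint has probability $1/3$. Then toss a fair coin. For all $t>\tau$, set $M_t=0$ on heads and $M_t=2M_\tau$ on tails.

We always have $M_t\ge-w_t/2$, so slots in $S$ incur no penalty. A slot $j\notin S$ can incur one only if $j>\tau$ and $M_j=w_\tau>0$, an event of probability $1/6$. Its size is then
$$(w_\tau-h_j)^+\le(w_j-h_j)^+=l_j^-.$$
If this is positive, then $j$ belongs to a type 1 pair. The penalty is thus at most $N_1/6$.

- For a type 1 pair, with probability at least $1/6$ we have $M_i=w_i/2$ and heads. Then $p_i=h_i$ and $p_j=l_j^+$.
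- For a type 2 pair with $l_j<0$, with probability at least $1/3$ we have $M_j=-w_j/4$ and heads. Then $p_i=0$ and $p_j=\max(l_j,-w_j/4)\le l_j/2$.

Therefore
$$6V\ge P_1+N_2-N_1.\tag{15}$$
Adding twice (14) to (15) gives $10V\ge P_1+2P_2+N_1+N_2\ge R(u^{\rm nom})$. ∎

*Proof of Theorem 3.* Let $\zeta=\pm1$ be a fair sign. Set $p_t=\bar p_t$ for $t\le\tau$, and $p_t=\bar p_t+\zeta w$ for $t>\tau$. This signal lies in $\mathcal D_\sigma$, with shift $\xi=\zeta w/2$.

The process $M_t=\nu+p_t-\bar p_t$ is a martingale in the filtration generated by $p$, and its penalty is zero. For each pair, one of the two signs gives
$$p_i-p_j=\bar p_i-\bar p_j+w=h_i-l_j.$$
Thus (4), (12) and Lemma 5 yield $V_\sigma\ge R(u^{\rm nom})/2$. ∎

## 4 EXAMPLES

The first two examples establish the sharpness claims of Theorems 1 and 3. The third shows that Theorem 2 fails without a condition on the widths.

### 4.1 Constant nominal prices, constant uncertainties

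Let $I_t=[0,1]$ for all $t$. The $K$ smallest entries of any schedule sum to at most $K^2/T$. Pricing those slots at 0 and the others at 1 shows that $R^*\ge K(1-K/T)$.

The following policy is a $K$-unit version of the threat-based rule for one-way trading [7,10]. Keep $K$ registers, all initialized to $\rho=(1-K/T)^{T/K}$. At time $t$, let $x_t=1-p_t$, and let $z$ be the smallest register. If $x_t>z$, request $\delta_t=1-z/x_t$ and replace that register by $x_t$. Otherwise request $\delta_t=0$.

No register exceeds 1, so telescoping gives $\prod_t(1-\delta_t)\ge\rho^K$. By the inequality of arithmetic and geometric means,
$$\sum_t(1-\delta_t)\ge T\rho^{K/T}=T-K.$$
The requests therefore total at most $K$. The device consumes
$$u_t=\max\Big\{\delta_t,\ K-\sum_{t'<t}u_{t'}-(T-t)\Big\}.$$
This rule follows the requests until the deadline forces full power, so $u\in\mathcal U$ and $u\ge\delta$.

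Each $x_t\delta_t$ equals the increase of the register sum at time $t$. The final register sum is at least the sum of the $K$ largest $x_t$, which is $K-U^*(p)$. Consequently,
$$p\cdot u\le K-x\cdot\delta\le U^*(p)+K\rho.$$
Hence $V\le K\rho$, and for every fixed $K$,
$$\frac{R^*}{V}\ge\Big(1-\frac KT\Big)^{1-T/K}\longrightarrow e\qquad(T\to\infty).$$

### 4.2 Alternating nominal prices, unknown common shift

By scaling, let $w=1$. Take $T=2K$ and $0<d<1$. Odd slots have the band $[0,1]$, and even slots have the band $[1-d,2-d]$.

Suppose that a fixed schedule puts energy $x$ in the even slots. Its regret is $d(K-x)$ when the odd prices are highest and the even prices lowest. It is $(2-d)x$ in the opposite case. Averaging with weights $1-d/2$ and $d/2$ gives
$$R^*\ge Kd(1-d/2).\tag{16}$$

The feedback policy uses a threshold with a dual gradient update, a standard tool in online allocation [11]. Let $\gamma=K^{-1/2}$ and $\theta_1=p_1$. For $n=1,\dots,K$:

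1. Request full power in each of the slots $2n-1$ and $2n$ whose price is at most $\theta_n$.
2. Let $x_n\in\{-1,0,1\}$ be the number of these requests minus one.
3. Set $\theta_{n+1}=\theta_n-\gamma x_n$.

The device follows the requests until it has charged in $K$ slots or idled in $K$ slots. Its remaining decisions are then forced.

This policy is unaffected by a common shift. For the analysis, we may therefore translate the realized prices so that all lie in $[-1,1]$, the odd ones are at most $d/2$, and the even ones are at least $-d/2$.

Assign a loss $p_t^+$ to charging in slot $t$, and a loss $p_t^-$ to idling. Since $-U^*(p)\le\sum_tp_t^-$, the total loss bounds the regret. We claim that following the requests in slots $2n-1$ and $2n$ loses at most $d/2+x_n\theta_n$.

- If $x_n=0$, only the cheaper slot is requested. The lower price is at most $d/2$ and the higher is at least $-d/2$. At most one of the two losses is nonzero, so their sum is at most $d/2$.
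- If $x_n=1$, both prices are at most $\theta_n$, so $\theta_n\ge-d/2$. The loss is zero when $\theta_n<0$, and at most $d/2+\theta_n$ otherwise.
- If $x_n=-1$, both prices exceed $\theta_n$, so $\theta_n\le d/2$. The loss is zero when $\theta_n>0$, and at most $d/2-\theta_n$ otherwise.

This proves the claim. Summing the identity $\theta_{n+1}^2=\theta_n^2-2\gamma x_n\theta_n+\gamma^2x_n^2$ gives
$$\sum_nx_n\theta_n\le\frac1{2\gamma}+\frac{\gamma K}2=\sqrt K.$$

The threshold decreases only when it is at least $-1$, and increases only when it is below 1. Hence $|\theta_n|\le1+\gamma$ for all $n$. The number of requests overridden by forced decisions is
$$\Big|\sum_nx_n\Big|=\frac{|\theta_{K+1}-\theta_1|}{\gamma}\le2\sqrt K+1,$$
and each adds at most 1 to the loss. Therefore, for every $\sigma$,
$$V_\sigma\le Kd/2+3\sqrt K+1.$$
Taking $d=K^{-1/4}$ and comparing with (16) shows that $R^*/V_\sigma\to2$ as $K\to\infty$, for every $\sigma\ge1$.

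### 4.3 Constant nominal prices, decreasing uncertainties

Let $T=2$, $K=1$, $I_1=[-1,1]$ and $I_2=[-\epsilon,\epsilon]$, with $0<\epsilon<1$. Then $R(u)=(1+\epsilon)\max(u_1,u_2)$, so $R^*>1/2$.

Charging in the first slot exactly when $p_1\le0$ has regret at most $\epsilon$. Thus $R^*/V>1/(2\epsilon)$, which is unbounded as $\epsilon\to0$. A translation makes all prices in this example positive.

## 5 CONCLUSION

When the price bands are nested and widen over time, no feedback policy can reduce the minimax regret of Dong et al. by more than a factor $e$, whatever the length of the charging task. When the bands have equal width and share a shift at least that uncertain, the limit is a factor 2. Both constants are exact.

For nondecreasing widths and arbitrary nominal prices, the worst-case gain lies between $e$ and 10. Its exact value is not determined here. The corresponding question for fleets whose demand affects the price also remains open.

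## REFERENCES

1. De Paola A, Fele F, Angeli D, Strbac G. Distributed coordination of price-responsive electric loads: a receding horizon approach. Proceedings of the IEEE Conference on Decision and Control; 2018:6033-6040.
2. Zhao S, Lin X, Chen M. Robust online algorithms for peak-minimizing EV charging under multistage uncertainty. *IEEE Trans Automat Contr*. 2017;62(11):5739-5754.
3. Dong Z, Angeli D, De Paola A, Strbac G. An iterative algorithm for regret minimization in flexible demand scheduling problems. *Adv Control Appl*. 2021;3(4):e92.
4. Averbakh I. On the complexity of a class of combinatorial optimization problems with uncertainty. *Math Program*. 2001;90:263-272.
5. Mastin A, Jaillet P, Chin S. Randomized minmax regret for combinatorial optimization under uncertainty. arXiv:1401.7043.
6. Kasperski A, Zieliński P. An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Inf Process Lett*. 2006;97(5):177-180.
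7. El-Yaniv R, Fiat A, Karp RM, Turpin G. Optimal search and one-way trading online algorithms. *Algorithmica*. 2001;30(1):101-139.
8. Wang Y, Nourmohammadi Sigaroudi H, Sun B, Ardakanian O, Tan X. Knowing when to stop matters: a unified framework for online conversion under horizon uncertainty. arXiv:2502.03817.
9. Hill TP, Kertz RP. Stop rule inequalities for uniformly bounded sequences of random variables. *Trans Amer Math Soc*. 1983;278(1):197-207.
10. Wang W, Wang L, Lan Y, Zhang JX. Competitive difference analysis of the one-way trading problem with limited information. *Eur J Oper Res*. 2016;252(3):879-887.
11. Balseiro SR, Lu H, Mirrokni V. The best of many worlds: dual mirror descent for online allocation problems. *Oper Res*. 2023;71(1):101-119.

## APPENDIX A. PROOF OF LEMMA 2

We apply (5), with $\lambda=0\le\mu$, to four classes of slots.

1. *$h_t\le0$.* If $u_t<1$, then $Q_t<0$, so $v_t=1$ and $\pi_t=l_t<\mu$. This forces $u_t=1$, a contradiction. Hence $u_t=1$ and $Q_t=h_t$. In particular, $v_t=1$ if $h_t<0$.

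2. *$0<h_t\le\mu$.* If $v_t>0$, then $\pi_t<\mu$, so $u_t=1$ and $Q_t=h_t>0$. This forces $v_t=0$, a contradiction. Hence $v_t=0$, and $u_t=1$ if $h_t<\mu$.

3. *$h_t>\mu$ and $l_t>0$.* Here $Q_t>0$, so $v_t=0$. Then $\pi_t>\mu$ and $u_t=0$.

4. *$t\in A$.* If $Q_t>0$, then $v_t=0$, so $u_t=0$ and $Q_t=l_t\le0$. If $Q_t<0$, then $v_t=1$ and $\pi_t=l_t\le Q_t<\mu$, so $u_t=1$ and $Q_t=h_t>0$. Both cases are contradictory. Hence $Q_t=0$ and $u_t=\alpha_t/w_t<1$. It follows that $\pi_t\ge\mu$, with equality if $u_t>0$. This is the claim about $v_t$.

Slots with $h_t<\mu$ or $h_t\le0$ form an initial segment and have $u_t=1$. They are therefore among the first $K$. In particular, exactly $K-k$ slots have $h_t\le0$.

The identity $\sum_tv_t=K$ now gives $k\le\kappa\le k+|\{t:h_t=0\}|$, and $\sum_tu_t=K$ gives $\sum_{t\in A}u_t\le k$. If $r>0$, exactly $K-r$ slots have $h_t\le\mu$, so $\sum_{t\in A}u_t\ge r$. Since $u_t+v_t\le1$ on $A$, we obtain $m\ge r+\kappa$. This proves (6).

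Finally, $Q_tv_t$ equals $h_t$ when $h_t<0$ and vanishes otherwise. Hence
$$R^*=\sum_t(h_tu_t-Q_tv_t)=\sum_th_t^+u_t=\sum_t\min(h_t^+,\mu)\,u_t+\sum_{t\in A}\beta_tu_t.$$
In the first sum on the right, every coefficient smaller than $\mu$ belongs to one of the first $K$ slots and has $u_t=1$. All other coefficients equal $\mu$. Since $\sum_tu_t=K$, this gives (7). ∎

## APPENDIX B. PROOF OF LEMMA 3

All sums are over $A$. Let $t_0$ be the first slot with $\omega_{t_0}>0$. Then $b=\beta_{t_0}$, and $\omega_t<1$ implies $t\le t_0$. Define
$$W=\sum(1-\omega_t)v_t=\sum\omega_t(1-v_t),\qquad\Phi=\sum(1-\omega_t)\varphi_t.$$
The two expressions for $W$ agree because $\sum\omega_t=\sum v_t=\kappa$.

Since $\varphi_t=v_t\alpha_t$, we have $\Phi\le\alpha_{t_0}W$. Put $a=0$ if $\Phi=0$, and $a=\min(\Phi/W,b)$ otherwise. Then $aW\le\Phi$, and $a\le\min(\alpha_t,\beta_t)$ for all $t\ge t_0$.

By Lemma 2, $v_t(\mu+\alpha_t)\le(1-v_t)\beta_t$. Summing with weights $1-\omega_t$ gives
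$$\mu W+\Phi\le b\,(m-\kappa-W).$$
Hence $W(\mu+a+b)\le(m-\kappa)b$. Since $1-v_t\ge(\mu+\alpha_t)/w_t$, this proves (9).

Inequality (8) is equivalent to
$$\Phi\le\sum\omega_t\,\frac{\alpha_t\beta_t+a\mu}{w_t}.\tag{B1}$$
This is trivial if $\Phi=0$. Otherwise $\alpha_{t_0}>0$, so $v_t=\beta_t/w_t$ for $t\ge t_0$. There are two cases.

(i) *$a=\Phi/W$.* Then $\Phi=a\sum\omega_t(\mu+\alpha_t)/w_t$, and (B1) follows from $a\le\beta_t$.

(ii) *$a=b$.* Using $\varphi_t=u_t\beta_t$ and $\sum u_t\le\kappa$, we get
$$\Phi\le a\sum(1-\omega_t)u_t\le a\sum\omega_t(1-u_t)=a\sum\omega_t\frac{\mu+\beta_t}{w_t}.$$
Now (B1) follows from $a\le\alpha_t$. ∎

## APPENDIX C. PROOF OF LEMMA 4

We omit the index $t$ from $\alpha,\beta,w,\chi$. Define $Y$ to be $h_i$ for a cheap unit, $\mu$ for an expensive unit without ramp slots, and the lowest price among the unit's ramp slots otherwise. The unit pays $-\alpha$ if $p_t=l_t$, and at most $Y$ otherwise.

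Let $Z$ be the value of the martingale just before the first terminal slot, so that $\mathbb E(\mu-Z)=\mu/e$. The history up to that point determines $Y$. Conditional on this history, $p_t=l_t$ has probability $(\beta+\mu-Z)/w$. Thus
$$\Gamma_i\ge\min(c,h_i)-\mathbb EY+\frac{\mathbb E\big[(Y+\alpha)(\beta+\mu-Z)\big]}{w}.\tag{C1}$$

(i) *Cheap unit.* Write $y=h_i\in[0,c]$. By (C1), $e\Gamma_i\ge(y+\alpha)(e\beta+\mu)/w$. Therefore
$$w(e\Gamma_i-y-\chi)\ge(e-1)y\beta+(\mu-y)\alpha+(e-2)\alpha\beta-a\mu.$$
The right-hand side is nonnegative because $y\beta+(\mu-y)\alpha\ge a\mu$.

(ii) *Expensive unit with $s$ ramp slots.* Let $\eta=1-e^{-1/s}$ if $s\ge1$, and $\eta=1$ if $s=0$. Put $\varepsilon=1-s\eta$. We claim that
$$e\,(c-\mathbb EY)=\mu(s-1)\eta,\qquad e\,\mathbb E[Y(\mu-Z)]=\mu^2\eta.\tag{C2}$$
Both identities are immediate if $s=0$ or $\mu=0$.

Otherwise, at a ramp slot with number $g$, the price is $\mu(1-g)$ with probability $1/(eg)$, and $\mu$ with the remaining probability. Once the price reaches $\mu$, it stays there for all remaining ramp slots. The unit's first ramp slot has $g=1/e$, so its price is $c$. Each later one lowers the unit's running minimum by $\mu g\eta$ with probability $1/(eg)$. This gives the first identity.

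For the second, the martingale property allows us to replace $Z$ by the price at the unit's last ramp slot, where $g=e^{-1/s}$. The product is then $(\mu\eta)(\mu g)$ with probability $1/(eg)$, and zero otherwise. This proves (C2).

Substituting (C2) into (C1) gives
$$e\Gamma_i\ge\mu(s-1)\eta+\frac{\beta\mu\,[\,e-1-(s-1)\eta\,]+\mu^2\eta+e\alpha\beta+\alpha\mu}{w}.$$
Using $w=\mu+\alpha+\beta$ and $(s-1)\eta=1-\varepsilon-\eta$, this rearranges to
$$w(e\Gamma_i-\mu-\chi)\ge(\mu+\alpha)\big[(e-2)\beta-\varepsilon\mu\big]+\mu\big[(1-\eta)\alpha-a\big].\tag{C3}$$
If $\mu=0$, then (11) follows at once.

If $\mu>0$, set $z=a/(\mu+a)\in[0,1)$. Since $\alpha\ge a$,
$$(1-\eta)\alpha-a\ge-\eta a\ge-\eta z(\mu+\alpha).$$
As $\mu=(1-z)(\mu+a)$, the right-hand side of (C3) is at least
$$(\mu+\alpha)\big[(e-2)\beta-(\mu+a)(1-z)(\varepsilon+\eta z)\big].$$

It remains to check that $(1-z)(\varepsilon+\eta z)\le f(s)$. For $s=0$, the left-hand side is $1-z^2\le1$. For $s\ge1$, we have $\eta\le1/s$ and $\varepsilon\le1/(2s)$, so
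$$(1-z)(\varepsilon+\eta z)\le\frac{(1-z)(\frac12+z)}{s}\le\frac9{16s}.$$
This proves (11). ∎
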